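# On the Influence of Momentum Acceleration at Non-Differentiable Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth risks and small constant step-sizes, the heavy-ball and Nesterov methods are known to be equivalent to the standard stochastic gradient method with a re-scaled step-size. This article asks whether the equivalence survives when the risk has a kink at its minimizer. We consider strongly convex, piecewise smooth risks with a non-degenerate kink, and bounded gradient noise with a density. The three methods still share the same transient. However, for momentum close to one, their steady-state excess risks are strictly ordered at first order in the step-size: Nesterov's method is best, heavy-ball is second, and the standard method is last. The ordering holds in every dimension and at every noise level. We compute the heavy-ball limit exactly for all such risks, and all three limits for $\ell_1$-regularized risks. In the latter case, Nesterov's method can attain the excess risk of a learner that knows the support of the solution.

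## 1. Introduction

Consider a strongly convex risk $J(w)$, $w\in\mathbb R^M$, with minimizer $w^o$. When only noisy subgradients $\widehat g_i$ are available, the standard online method is

$$w_i=w_{i-1}-\mu\,\widehat g_i ,\tag{1}$$

where the step-size $\mu$ is kept constant so that the algorithm continues to adapt.

### 1.1 Steady-State Performance

We measure performance by the long-run excess risk. Let $\mathrm{ER}$ be any limit point, as $n\to\infty$, of

$$\frac1n\sum_{i=0}^{n-1}\mathbb E\,[J(w_i)-J(w^o)],$$

and let $\mathcal L$ be any limit point of $\mathrm{ER}/\mu$ as $\mu\to0$. Our statements hold for every choice of these limit points. For smooth risks, $\mathcal L=\frac14\mathrm{Tr}(R_s)$, where $R_s$ is the noise covariance at $w^o$ (Sayed, 2014).

### 1.2 Acceleration Methods

Yuan, Ying and Sayed (2016) proved that, for smooth risks, both momentum methods with step-size $\mu_m$ and fixed momentum $\beta$ are equivalent to (1) with

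$$\mu=\frac{\mu_m}{1-\beta}.\tag{2}$$

Their simulations suggested that the equivalence extends to non-differentiable problems.

There is a reason to doubt this when $w^o$ itself is a point of non-differentiability, as it is in sparse estimation. A displacement of order $\mu$ near a smooth minimizer has a negligible effect on the risk. Across a kink, it changes the risk by as much as $\mathrm{ER}$ itself.

We therefore compare the coefficients $\mathcal L_{\rm std}$, $\mathcal L_{\rm hb}(\beta)$ and $\mathcal L_{\rm nes}(\beta)$ of the three methods under (2). We prove that, for all $\beta$ close enough to one,

$$\mathcal L_{\rm nes}(\beta)<\mathcal L_{\rm hb}(\beta)<\mathcal L_{\rm std}.\tag{3}$$

For example, take a scalar risk that behaves like $\lambda|w|$ near zero, with noise variance $\sigma^2$. As $\beta\to1$, the three coefficients in (3) tend to

$$\tfrac12(\sigma^2-2\lambda^2)_+,\qquad \tfrac12\sigma^2,\qquad \tfrac12(\sigma^2+\lambda^2).$$

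### 1.3 Related Works in the Literature

The smooth equivalence was extended to long horizons by Wang et al. (2024). Lee, Zummo and Wu (2026) study constant step-size momentum and its Gaussian small-step limit.

For non-smooth risks, Ying and Sayed (2018) bound the excess risk of (1) by $O(\mu)$. Mai and Johansson (2020) and Tao et al. (2020) show that momentum methods attain the rates known for subgradient methods, in the second case at the last iterate. Chen et al. (2026) show that momentum improves the transient for non-smooth sample averages, while their bound on the remaining error is the same as for (1). Kumar (2024) observes that momentum variants behave differently on a toy LASSO problem. Davis, Drusvyatskiy and Jiang (2024) prove asymptotic normality for decaying step-sizes, on a scale where fluctuations across the kink vanish. To our knowledge, no earlier work determines the first-order steady-state risk of a momentum method at a kink, or proves (3).

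Several ideas used below come from elsewhere.

- The change of variables (6) is that of Yuan, Ying and Sayed (2016).
- The splitting into smooth and sharp directions follows Lewis (2002).
- Identity (14) is a fluctuation-dissipation relation in the sense of Yaida (2019). The formula for the standard method is an elementary consequence of it.
- The extra damping in Nesterov's method is analyzed for smooth risks by Shi et al. (2022). In one dimension, its undamped version below is a double-loop sigma-delta modulator, whose state bounds for constant inputs are studied by Farrell and Feely (1998).
- A gradient sampled at a uniform point of a step gives an unbiased estimate of the change in the function. Cutkosky, Mehta and Orabona (2023) build this into their algorithm. Here we prove that the gradient noise produces a similar randomization by itself.
- The drift argument in Appendix G is in the spirit of Lamperti (1963).

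### 1.4 Outline of Paper

Section 2 lists the assumptions. Section 3 reduces the problem to a recursion that does not involve the step-size. Section 4 states the result for $\ell_1$ regularization, and Section 5 treats general risks. The proofs are in the appendices.

## 2. Stochastic Subgradient Algorithms

**Assumption 1 (Conditions on risk function).** *The risk is $\nu$-strongly convex and has the form*

$$J(w)=\sum_j\max_k J_{jk}(w),$$

*with finitely many twice differentiable pieces $J_{jk}$ whose Hessians are bounded and Lipschitz.* ∎

We call each term of the sum a *block*. Let $\mathcal K_j$ be the set of pieces of block $j$ that are maximal at $w^o$, and let $a_{jk}=\nabla J_{jk}(w^o)$. The subdifferential at the minimizer is the polytope

$$\mathcal P=\partial J(w^o)=\sum_j\mathrm{conv}\{a_{jk}:k\in\mathcal K_j\}.$$

**Assumption 2 (Non-degenerate kink).** *Fix one index $k_j$ in each $\mathcal K_j$. The vectors $a_{jk}-a_{jk_j}$, over all $j$ and all $k\in\mathcal K_j\setminus\{k_j\}$, are linearly independent and span a subspace $\mathcal N\ne\{0\}$. The origin lies in the relative interior of $\mathcal P$.* ∎

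These are the usual linear independence and strict complementarity conditions. They imply that $\mathcal P\subset\mathcal N$ is affinely a product of simplices, and that its vertices are nonzero. Let $P$ be the orthogonal projector onto $\mathcal N$.

At a point $w$, the algorithms receive a subgradient of $J$, chosen using only past data, plus a noise vector $s_i(w)$.

**Assumption 3 (Conditions on gradient noise).** *The random functions $s_i(\cdot)$ are i.i.d. with zero mean, and $\|s_i(w)-s_i(w^o)\|\le\gamma_s\|w-w^o\|$ for a constant $\gamma_s$. The vector $s_i(w^o)$ is bounded and has covariance $R_s$. Its projection $Ps_i(w^o)$ has a density on $\mathcal N$ that is bounded below by a positive constant on some ball.* ∎

The noise powers across and along the kink are

$$\sigma_N^2=\mathrm{Tr}(PR_s),\qquad \sigma_T^2=\mathrm{Tr}((I-P)R_s).$$

Assumptions 1–3 are in force throughout.

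## 3. Momentum Acceleration

### 3.1 Momentum Stochastic Subgradient Method

Let $\beta\in[0,1)$ and $\theta\in\{0,1\}$. Starting from a fixed point $w_{-2}=w_{-1}$, consider

$$\begin{aligned}\psi_i&=w_{i-1}+\theta\beta(w_{i-1}-w_{i-2}),\\ w_i&=w_{i-1}+\beta(w_{i-1}-w_{i-2})-\mu_m\widehat g_i,\end{aligned}\tag{4}$$

where $\widehat g_i=g_i+s_i(\psi_i)$ and $g_i\in\partial J(\psi_i)$. This is the heavy-ball method for $\theta=0$, Nesterov's method for $\theta=1$, and the standard method for $\beta=\theta=0$.

Define

$$\epsilon=1-\beta,\qquad\omega=1-\theta\epsilon,\qquad p_i=\frac{w_i-w_{i-1}}{\mu_m},\qquad\widehat w_i=w_i+\beta\mu p_i .$$

Substitution into (4), using (2), gives

$$p_i=\beta p_{i-1}-\widehat g_i,\qquad \psi_{i+1}-\psi_i=\mu_m(\omega p_i-\theta\widehat g_i),\tag{5}$$

$$\widehat w_i=\widehat w_{i-1}-\mu\widehat g_i,\qquad \widehat w_{i-1}=\psi_i+\beta\omega\mu\,p_{i-1}.\tag{6}$$

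### 3.2 Stability and Transient Behavior

The next lemma shows that (2) still matches the transients. The comparison (3) is therefore made at equal speed of learning.

**Lemma 1 (Fourth-order stability).** *Fix $\beta$. As $\mu\to0$,*

$$\sup_i\mathbb E(\|\psi_i\|^4+\|p_i\|^4)=O(1),\qquad \limsup_{i\to\infty}\mathbb E\|\psi_i-w^o\|^4=O(\mu^2).$$

*If $w_i^{\rm std}$ follows (1) from the same initial point, then $\sup_i\mathbb E\|w_i-w_i^{\rm std}\|^2=O(\mu)$.*

**Proof.** See Appendix A. ∎

### 3.3 Local Recursion

Let $h(x)=\max_{a\in\mathcal P}\langle a,x\rangle$. Magnifying the directions in $\mathcal N$ by $1/\mu_m$ leads to the *local recursion*

$$\begin{aligned}f_i&=\alpha_i+s_i,\qquad \alpha_i\in\partial h(x_i),\\ y_i&=\beta y_{i-1}-f_i,\\ x_{i+1}&=x_i+\omega y_i-\theta f_i .\end{aligned}\tag{7}$$

A *stationary solution* is a two-sided stationary sequence in $\mathcal N$ that satisfies (7), where $s_i$ has the law of $Ps_i(w^o)$ and is independent of $\mathcal F_{i-1}$. Here $\mathcal F_{i-1}$ is generated by $x_i$, $\alpha_i$ and all earlier variables.

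Since $s_i$ enters $x_{i+1}$ with coefficient $-(\omega+\theta)\neq0$, the pair $(x_i,x_{i+1})$ has a density. In particular, $\alpha_i=\nabla h(x_i)$ is almost surely a vertex of $\mathcal P$.

**Lemma 2 (Reduction).** *Fix $\beta$ and $\theta$. For every limit point $\mathcal L$ there is a stationary solution of (7) such that*

$$\left|\mathcal L-\tfrac14\sigma_T^2-\mathcal H\right|\le C\theta\epsilon,\qquad \mathcal H:=\tfrac12\sigma_N^2+\tfrac12\mathbb E\|\alpha_0\|^2-\beta\omega\,\mathbb E\langle\alpha_0,y_{-1}\rangle,\tag{8}$$

*where $C$ does not depend on $\beta$. Every stationary solution satisfies $\mathbb E\alpha_0=0$.*

**Proof.** See Appendix B. ∎

## 4. Non-Equivalence in the $\ell_1$-Regularized Case

Before turning to general risks, we describe a case in which all three coefficients are explicit. Let

$$J(w)=J_0(w)+\lambda\|w\|_1,$$

where $J_0$ is smooth and strongly convex, such as a mean-square-error risk. Define

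$$\mathcal Z=\{j:w^o_j=0\},\qquad b_j=\partial_jJ_0(w^o),\qquad \ell_j^2=\lambda^2-b_j^2,\qquad \sigma_j^2=[R_s]_{jj}.$$

Assumption 2 says that $\mathcal Z$ is nonempty and that $|b_j|<\lambda$ for $j\in\mathcal Z$. A learner restricted to the true support would have the coefficient $\mathcal L_{\rm oracle}=\frac14\sum_{j\notin\mathcal Z}\sigma_j^2$.

**Theorem 3 (Excess risk under $\ell_1$ regularization).** *It holds that*

$$\begin{aligned}\mathcal L_{\rm std}&=\mathcal L_{\rm oracle}+\tfrac12\sum_{j\in\mathcal Z}(\sigma_j^2+\ell_j^2),\\ \lim_{\beta\to1}\mathcal L_{\rm hb}(\beta)&=\mathcal L_{\rm oracle}+\tfrac12\sum_{j\in\mathcal Z}\sigma_j^2,\\ \lim_{\beta\to1}\mathcal L_{\rm nes}(\beta)&=\mathcal L_{\rm oracle}+\tfrac12\sum_{j\in\mathcal Z}(\sigma_j^2-2\ell_j^2)_+ .\end{aligned}$$

**Proof.** See Appendix G. ∎

The standard and heavy-ball methods pay for every zero coordinate. Nesterov's method pays nothing for a coordinate with $\sigma_j^2\le2\ell_j^2$, although it performs no thresholding. If this condition holds throughout $\mathcal Z$, its coefficient depends only on the support. Its advantage can then grow in proportion to $M$.

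## 5. Non-Equivalence in the General Case

### 5.1 Energy Balance

For a solution of (7), let $d_i=x_i-x_{i-1}$ and

$$\begin{aligned}W_i&=\langle\alpha_i-\alpha_{i-1},d_i\rangle,\\ T_i&=\tfrac12\langle\alpha_i+\alpha_{i-1},d_i\rangle-[h(x_i)-h(x_{i-1})],\\ q_i&=\tfrac12\langle s_i,f_i\rangle-\tfrac\theta2\langle\alpha_i,f_{i-1}+f_i\rangle-T_i .\end{aligned}\tag{9}$$

Thus $T_i$ is the error of the trapezoidal rule along one step. Convexity gives $|T_i|\le W_i/2$, and both quantities vanish unless the step crosses a kink. The quantity $q_i$ is the energy supplied at step $i$, apart from friction and a martingale term.

**Lemma 4 (Energy balance).** *Uniformly over $\beta\in[\frac12,1)$ and all stationary solutions,*

$$\mathbb EW_0\le C,\qquad \mathcal H=\mathbb Eq_0+O(\epsilon),\qquad \mathcal H\ge-C\epsilon .$$

**Proof.** See Appendix C. ∎

The main difficulty is the term $\mathbb ET_0$. Crossings at a large speed $v$ can have frequency of order $1/v$, and each produces an error of order $v$. They cannot be neglected on the grounds that they are rare. The next lemma shows that their errors cancel.

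**Lemma 5 (Cancellation at fast crossings).** *There are constants $C$ and $\Gamma_0$ such that, for all $\beta\in[\frac12,1)$, all stationary solutions and all $\Gamma\ge\Gamma_0$,*

$$\big|\mathbb E[T_0\mathbf 1\{W_0>\Gamma\}]\big|\le C\,\Gamma^{-1/20}+C\,\Gamma\,\mathbb P(W_0>\Gamma).$$

**Proof.** See Appendix D. ∎

Slow crossings persist as $\beta\to1$ only if the iterates are trapped near a kink. To describe this, let $F$ be a nonempty face of $\mathcal P$, possibly a vertex or $\mathcal P$ itself. Let $P_F$ project onto its direction space $\mathcal N_F$. Let $a_F$ be the point of the affine hull of $F$ nearest to the origin, and put

$$\sigma_F^2=\mathrm{Tr}((P-P_F)R_s).$$

We call $F$ *trapping* if the undamped recursion on $\mathcal N_F$ has a stationary solution with $\mathbb EW_0<\infty$. This recursion is (7) with $\beta=\omega=1$, polytope $P_FF$ and noise $P_Fs_i$. Vertices are trivially trapping.

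**Lemma 6 (Decomposition over faces).** *Every limit point of $\mathcal H$ as $\beta\to1$ has the form*

$$\sum_F\pi_F\left(\tfrac12\sigma_F^2-\theta\|a_F\|^2\right),\tag{10}$$

*where $\pi$ is a probability distribution on the trapping faces and $\sum_F\pi_Fa_F=0$.*

**Proof.** See Appendix E. ∎

### 5.2 Ordering of the Three Methods

Two finite linear programs enter the result:

$$\Lambda=\min\Big\{\sum_{a}\pi_a\|a\|^2:\ \sum_a\pi_aa=0\Big\},$$

$$\Theta=\max\Big\{\sum_F\pi_F\big(\tfrac12\sigma_F^2-\|a_F\|^2\big):\ \sum_F\pi_Fa_F=0\Big\}.$$

The first runs over probability distributions on the vertices of $\mathcal P$, and the second over probability distributions on all its faces. Let $r>0$ be the distance from the origin to the relative boundary of $\mathcal P$.

**Theorem 7 (Non-equivalence for general risks).** *We have $\Lambda>0$ and $0\le\Theta<\frac12\sigma_N^2$, and*

$$\mathcal L_{\rm std}\ge\tfrac14\sigma_T^2+\tfrac12\sigma_N^2+\tfrac12\Lambda,\tag{11}$$

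$$\lim_{\beta\to1}\mathcal L_{\rm hb}(\beta)=\tfrac14\sigma_T^2+\tfrac12\sigma_N^2,\tag{12}$$

$$\tfrac14\sigma_T^2\le\liminf_{\beta\to1}\mathcal L_{\rm nes}(\beta)\le\limsup_{\beta\to1}\mathcal L_{\rm nes}(\beta)\le\tfrac14\sigma_T^2+\Theta.\tag{13}$$

*Consequently, (3) holds for all $\beta$ close enough to one. Furthermore:*

*(a) If $\sigma_N^2\le2r^2$, then $\mathcal L_{\rm nes}(\beta)\to\frac14\sigma_T^2$.*

*(b) If the direction spaces of the blocks are mutually orthogonal, then (11) is an equality and $\mathcal L_{\rm hb}(\beta)<\mathcal L_{\rm std}$ for every $\beta\in(0,1)$. This includes the case of a single non-smooth block.*

**Proof.** See Appendix F. ∎

### 5.3 Interpretation of the Result

Along the kink, all three methods contribute $\frac14\sigma_T^2$, as the smooth equivalence predicts. They differ across it.

The subgradients do not vanish near $w^o$, so the standard method chatters and pays the extra term $\frac12\Lambda$. With heavy-ball momentum, the iterates make long flights between crossings. The noise randomizes the instant of each crossing within a step, and the cost of chattering disappears.

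Nesterov's look-ahead also removes energy at the rate $\|\alpha_i\|^2$ per step of flight. This rate does not decrease as $\beta\to1$. When it exceeds the rate at which the noise supplies energy, the noise across the kink has no first-order effect on the risk.

## 6. Conclusion

At a non-differentiable minimizer, momentum lowers the steady-state excess risk without changing the transient, and the two classical forms of momentum lower it by different amounts.

The results have three limitations. The limit $\mu\to0$ is taken before $\beta\to1$, and no rate in $\beta$ is given. Assumption 3 excludes unbounded noise and sampling from a finite training set. Finally, outside Theorem 3 and the case $\Theta=0$, we obtain only the bounds (13) for Nesterov's method.

## Appendix A. Proof of Lemma 1

In all appendices we take $w^o=0$ and $J(w^o)=0$. In Appendices A and B, constants may depend on $\beta$ unless stated otherwise.

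The assumptions give $\|g_i\|+\|\widehat g_i\|\le C(1+\|\psi_i\|)$ and $\langle g_i,\psi_i\rangle\ge\nu\|\psi_i\|^2$. By (6) and Young's inequality, for small $\mu$,

$$\langle g_i,\widehat w_{i-1}\rangle\ge\tfrac\nu4\|\widehat w_{i-1}\|^2-C\mu(1+\|p_{i-1}\|^2).$$

Let $U_i=\mathbb E\|\widehat w_i\|^4$ and $V_i=\mathbb E\|p_i\|^4$. Apply the inequality

$$\|a+b\|^4\le\|a\|^4+4\|a\|^2\langle a,b\rangle+8\|a\|^2\|b\|^2+3\|b\|^4$$

to (6), and Jensen's inequality to (5). For small $\mu$ this yields

$$U_i\le(1-\tfrac{\mu\nu}2)U_{i-1}+C\mu^3(1+V_{i-1}),\qquad V_i\le(1-\tfrac\epsilon2)V_{i-1}+C(1+U_{i-1}).$$

Hence $U_i+(4C/\epsilon)\mu^3V_i$ contracts by the factor $1-\mu\nu/4$, up to an additive $O(\mu^3)$. It follows that $\sup U_i=O(1)$ and $\limsup U_i=O(\mu^2)$. The second recursion then gives $\sup V_i=O(1)$, and (6) gives the bounds on $\psi_i$.

These bounds also hold for the standard method. Together with the strong monotonicity of $\partial J$, they give

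$$\mathbb E\|\widehat w_i-w_i^{\rm std}\|^2\le(1-\mu\nu)\,\mathbb E\|\widehat w_{i-1}-w_{i-1}^{\rm std}\|^2+C\mu^2 .$$

Since $\widehat w_i-w_i=\beta\mu p_i$, the last claim follows. ∎

## Appendix B. Proof of Lemma 2

Take a sequence $\mu\to0$ along which $\mathrm{ER}/\mu\to\mathcal L$. For each $\mu$, choose a horizon $n\ge\mu^{-3}$ such that the average excess risk is within $o(\mu)$ of $\mathrm{ER}$ and the average of $\mathbb E\|\psi_i\|^4$ is $O(\mu^2)$. Let $\overline{\mathbb E}$ denote expectation at a uniformly random index $i<n$.

If $\theta=0$, then $\psi_i=w_{i-1}$. If $\theta=1$, then $w_i=\psi_i-\mu_m\widehat g_i$, so

$$|J(w_i)-J(\psi_i)|\le C\mu_m(1+\|\psi_i\|^2)$$

with $C$ independent of $\beta$. This accounts for the error $C\theta\epsilon$ in (8). It remains to evaluate $\overline{\mathbb E}J(\psi_i)/\mu$.

*Step 1: a stationarity identity.* Let $\Pi$ be an orthogonal projector. Expanding $\|\Pi\widehat w_i\|^2$ by (6) and telescoping gives

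$$\mu^{-1}\,\overline{\mathbb E}\langle g_i,\Pi\psi_i\rangle=\tfrac12\overline{\mathbb E}\|\Pi\widehat g_i\|^2-\beta\omega\,\overline{\mathbb E}\langle\Pi g_i,p_{i-1}\rangle+o(1).\tag{14}$$

For $\Pi=I$, convexity shows that $\overline{\mathbb E}J(\psi_i)=O(\mu)$. Since $J(\psi)\ge r\|P\psi\|-C\|\psi\|^2$, we get $\overline{\mathbb E}\|P\psi_i\|=O(\mu)$.

For $\Pi=I-P$ we have $\|\Pi g_i\|\le C\|\psi_i\|$, so the right side of (14) tends to $\frac12\sigma_T^2$.

*Step 2: recovering the risk.* For small $\psi$, any $g\in\partial J(\psi)$ is the gradient at $\psi$ of a blockwise convex combination of pieces from the sets $\mathcal K_j$. This combination equals $J$ at both $0$ and $\psi$. Let $\alpha\in\mathcal P\subset\mathcal N$ and $H$ be its gradient and Hessian at $0$. Then

$$J(\psi)=\langle\alpha,\psi\rangle+\tfrac12\langle\psi,H\psi\rangle+O(\|\psi\|^3),\qquad g=\alpha+H\psi+O(\|\psi\|^2).$$

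Therefore

$$J(\psi)=\langle g,P\psi\rangle+\tfrac12\langle g,(I-P)\psi\rangle+O(\|\psi\|\|P\psi\|+\|\psi\|^3).\tag{15}$$

Away from $0$, relation (15) holds trivially. By Hölder's inequality,

$$\overline{\mathbb E}\|\psi_i\|\|P\psi_i\|\le(\overline{\mathbb E}\|\psi_i\|^4)^{1/3}(\overline{\mathbb E}\|P\psi_i\|)^{2/3}=O(\mu^{4/3}).$$

The mean error in (15) is thus $o(\mu)$. Hence $\overline{\mathbb E}J(\psi_i)/\mu$ equals $\frac14\sigma_T^2+o(1)$ plus the right side of (14) for $\Pi=P$.

*Step 3: the limit process.* By Assumption 2, there is a unique map $\Upsilon:\mathbb R^M\to\mathcal N$ with

$$\langle a_{jk}-a_{jl},\Upsilon(w)\rangle=J_{jk}(w)-J_{jl}(w)\qquad\text{for all }j\text{ and }k,l\in\mathcal K_j .$$

It has a Lipschitz derivative, $\Upsilon(0)=0$ and $D\Upsilon(0)=P$. Put $x_i=\Upsilon(\psi_i)/\mu_m$.

By Step 1 and Lemma 1, the sequence $(x_i,Pp_i,g_i,Ps_i(0))$, viewed from the random index, is tight. Any limit in law is stationary and inherits the independence of $s_i$ from the past.

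For small $\psi_i$, the maximal pieces at $\psi_i$ are those that maximize $\langle a_{jk},x_i\rangle$ over $\mathcal K_j$. Thus $g_i$ is within $C\|\psi_i\|$ of $\partial h(x_i)$. Since $\partial h$ has a closed graph, (5) shows that the limit solves (7). The fourth-moment bounds let us pass to the limit in (14), which gives $\mathcal H$.

*Step 4: the mean.* If a real stationary sequence has integrable increments, these increments have mean zero. This follows by truncation and dominated convergence. In any stationary solution, $y_i=-\sum_{k\ge0}\beta^kf_{i-k}$ is bounded. Hence

$$0=\mathbb E(x_1-x_0)=-(\omega/\epsilon+\theta)\,\mathbb E\alpha_0 .\qquad∎$$

## Appendix C. Proof of Lemma 4

From now on, constants do not depend on $\beta$. Put

$$X=\mathbb E\langle\alpha_0,y_{-1}\rangle,\qquad X_0=\mathbb E\|\alpha_0\|^2,\qquad X_1=\mathbb E\langle\alpha_0,f_{-1}\rangle .$$

The last two quantities are bounded. The increment $h(x_0)-h(x_{-1})$ has mean zero and lies between $\langle\alpha_{-1},d_0\rangle$ and $\langle\alpha_0,d_0\rangle$. Therefore, for every $\beta<1$,

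$$\mathbb E\langle\alpha_0,d_0\rangle=\omega X-\theta X_1\ge0,\qquad \mathbb E\langle\alpha_{-1},d_0\rangle=\omega(\beta X-X_0)-\theta X_0\le0.\tag{16}$$

For $\beta\ge\frac12$, these inequalities give $|X|\le C$ and $\mathbb EW_0\le C$. Substituting (16) into (9), we find

$$\mathbb Eq_0=\tfrac12\sigma_N^2+\tfrac\omega2X_0-\tfrac{\omega(1+\beta)}2X=\mathcal H+O(\epsilon).$$

Finally, squaring the recursion for $y_i$ gives

$$0\le(1-\beta^2)\mathbb E\|y_0\|^2=\sigma_N^2+X_0-2\beta X=2\mathcal H+O(\epsilon).\qquad∎$$

## Appendix D. Proof of Lemma 5

Let $A$ bound $\|a+s_i\|$ for all $a\in\mathcal P$. The recursion preserves the bound $\epsilon\|y_i\|\le A$, and stationary solutions satisfy it. Consequently,

$$\|d_{i+1}-d_i\|\le4A.\tag{17}$$

*Step 1: switches and crossings.* Interpolate $x_i$ linearly to a path $x(t)$. In a block $j$, define the levels $L_k(t)=\langle a_{jk},x(t)\rangle$ for $k\in\mathcal K_j$. A *switch* is a time at which the largest level changes from some $L_k$ to some $L_l$. Its *speed* is $v=\dot L_l-\dot L_k>0$.

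Since $(x_{i-1},x_i)$ has a density, almost surely no switch occurs at an integer time and no three levels of a block coincide. Let $\varphi(t)=t-\lfloor t\rfloor-\frac12$. Summing over the switches of all blocks in $(i-1,i)$, we have

$$W_i=\sum v,\qquad T_i=\sum v\,\varphi(t).\tag{18}$$

The number of terms is bounded by the number of pieces.

For a nonempty proper subset $\mathcal C\subset\mathcal K_j$, put

$$Z(t)=\max_{k\in\mathcal C}L_k-\max_{k\notin\mathcal C}L_k,\qquad \gamma(t)=\min_{k\in\mathcal C}\dot L_k-\max_{k\notin\mathcal C}\dot L_k ,$$

with derivatives taken from the right. Note that $\dot Z\ge\gamma$. A *$\mathcal C$-crossing* is a time at which $Z=0$ and $\gamma>0$. It is a switch, of speed $\dot Z$.

The positive values of $\gamma$, as $\mathcal C$ varies, are the consecutive gaps between the sorted slopes $\dot L_k$. Hence the speed of a switch is the sum of $\gamma$ over all sets $\mathcal C$ that cross at that time.

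Fix Lipschitz functions $\chi$ and $\zeta$ with values in $[0,1]$. Let $\chi$ be supported on $[\frac12,2]$ with $\sum_{n\in\mathbb Z}\chi(2^{-n}u)=1$ for $u>0$. Let $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$. For large $\Gamma$, define

$$\Omega_\Gamma(t)=\gamma\,\chi(\gamma/\Gamma)\,\zeta(\dot Z/\Gamma^{1.1}),\qquad m=\lceil\Gamma^{0.8}\rceil,\qquad \Xi=\Gamma^{1.15}.$$

Let $S$ be the sum of $\Omega_\Gamma(t)\varphi(t)$ over the $\mathcal C$-crossings in $(m,2m)$. Steps 2–4 prove the following statement. Their proof also covers $\beta=1$.

**Window estimate.** *There is an event $B\in\mathcal F_0$ outside which $S=0$. On $B$, we have $\gamma\in[\Gamma/4,4\Gamma]$ throughout $[0,3m]$, and $Z$ has exactly one zero in $(0,3m)$. Moreover,*

$$|\mathbb E[S\mid\mathcal F_0]|\le C\,\Gamma^{0.95}\,\mathbf 1_B.\tag{19}$$

*Step 2: the event $B$ and a shadow path.* Let $Z^0$ be the function $Z$ computed along the straight line $x_0+td_1$. Let $B$ be the event that $\gamma(0)\in[\Gamma/3,3\Gamma]$ and $Z^0$ has a zero in $[m/2,5m/2]$. By (17), on $[0,3m]$,

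$$|\gamma(t)-\gamma(0)|\le Cm=o(\Gamma),\qquad |Z-Z^0|\le Cm^2=o(m\Gamma).$$

Since $\dot Z^0\ge\gamma(0)$, the assertions about $B$ follow. We now condition on $\mathcal F_0$ and work on $B$.

Define a *shadow path* by running (7) from $(x_1,y_0)$ with the same noise, but with the pieces in $\mathcal C$ deleted from block $j$. Ties are broken by smallest index. The shadow path also satisfies (17), so its function $Z$ is strictly increasing on $[0,3m]$. The two paths agree up to the first integer after the crossing. We may therefore compute $S$ from the shadow path.

By Assumption 2, there is a vector $e\in\mathcal N$ that raises every level in $\mathcal C$ by one relative to the other levels of block $j$, and leaves the differences of levels in all other blocks unchanged. Translation along $e$ does not change the subgradient used by the shadow path.

Let $S(\xi)$ be the value of $S$ for the shadow path translated by $\xi e$. The translation replaces $Z$ by $Z+\xi$ and preserves $\gamma$ and $\dot Z$. Thus $S(0)=S$ and $|S(\xi)|\le2\Gamma$.

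*Step 3: the noise hides the translation.* By Assumption 3, the law of $s_i$ is a mixture that gives some weight $\pi_0>0$ to a density $\phi^2$ with $\phi\in C_c^\infty$. Condition on the set $\mathcal I\subset\{1,\dots,m-1\}$ of steps drawn from this component. Except with probability $C/m$, we have $|\mathcal I|\ge\pi_0m/2$.

On $B$ we have $\epsilon\Gamma\le C$, because $\epsilon\|y_0\|\le A$. Hence $\beta^m\ge\frac12$ for large $\Gamma$. Put $\rho_i=\sum_{k=0}^{i-1}\beta^k$, and let $\bar\rho$ be its average over $\mathcal I$. For $i\in\mathcal I$, define

$$c_i=\xi\,\frac{\rho_i-\bar\rho}{\sum_{k\in\mathcal I}(\rho_k-\bar\rho)^2}.$$

The numbers $\rho_i$ are at least $\frac12$ apart, so

$$\sum c_i=0,\qquad\sum c_i\rho_i=\xi,\qquad\sum c_i^2\le C\xi^2/m^3 .$$

Replace $s_i$ by $s_i+\beta^ic_ie$ for $i\in\mathcal I$. The shadow subgradients are unaffected, so the path responds linearly. For $n\ge m-1$, the change in $y_n$ is $-\beta^n(\sum c_i)e=0$. The change in $x_{n+1}$ is

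$$-\sum_i\beta^ic_i(\theta+\omega\rho_{n-i+1})\,e=(\theta\epsilon+\omega)\sum_ic_i\rho_i\,e=\xi e .$$

Here we used $\beta^i=1-\epsilon\rho_i$ and $\beta^i\rho_{n-i+1}=\rho_{n+1}-\rho_i$. The modified noise therefore turns $S(0)$ into $S(\xi)$.

Translating the density $\phi^2$ by $\delta e$ costs at most $C\delta^2$ in squared Hellinger distance. This squared distance is subadditive over products. The two noise laws are thus within $C|\xi|m^{-3/2}$ in total variation. For $|\xi|\le\Xi$, we obtain

$$\big|\mathbb E[S(\xi)-S(0)\mid\mathcal F_0]\big|\le C\Gamma(\Xi m^{-3/2}+m^{-1})\le C\Gamma^{0.95}.\tag{20}$$

*Step 4: averaging over the translation.* The substitution $\xi=-Z(t)$ gives

$$\frac1{2\Xi}\int_{-\Xi}^{\Xi}S(\xi)\,d\xi=\frac1{2\Xi}\int_I\Omega_\Gamma(t)\dot Z(t)\varphi(t)\,dt,\tag{21}$$

where $I=\{t\in(m,2m):|Z(t)|\le\Xi\}$ is an interval of length at most $8\Xi/\Gamma$.

The slope of $\max_{k\in\mathcal C}L_k$ can only increase between integers, and by (17) it drops by at most $C$ at each integer. It is also within $Cm$ of $\dot L_{k(t)}(0)$, where $k(t)$ is the maximizing index. It is therefore within $Cm$ of the running maximum of $\dot L_{k(t)}(0)$, which is a step function with at most $|\mathcal K_j|$ steps. The same holds for the complement of $\mathcal C$.

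Hence $(\gamma,\dot Z)$ is within $Cm$ of a step function with boundedly many steps. As a function of $(\gamma,\dot Z)$ with $\dot Z\geq0$, the product $\Omega_\Gamma\dot Z$ is bounded by $C\Gamma^{2.1}$ and has Lipschitz constant at most $C\Gamma^{1.1}$. The integral of $\varphi$ over any interval is bounded. The absolute value of (21) is therefore at most

$$\frac C\Xi\Big(\Gamma^{2.1}+\Gamma^{1.1}m\,\frac\Xi\Gamma\Big)\le C\Gamma^{0.95}.$$

Together with (20), this proves (19).

*Step 5: summation over scales.* On $B$ we have $\sum_{i=1}^{3m}W_i\ge\Gamma/4$, so Lemma 4 gives $\mathbb P(B)\le Cm/\Gamma$. By stationarity and (19),

$$\Big|\mathbb E\sum_{\mathcal C\text{-crossings in }(-1,0)}\Omega_\Gamma(t)\varphi(t)\Big|=\frac{|\mathbb ES|}m\le C\Gamma^{-1/20}.\tag{22}$$

For a switch of speed $v$, let $\Omega$ be the sum of the weights $\Omega_{2^n\Gamma}$ over $n\ge1$ and over all sets that cross at that time. If $v\le\Gamma$, then $\Omega=0$. In general,

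$$0\le v-\Omega\le C(\Gamma+v^{10/11}),$$

because a gap $\gamma$ is counted in full unless $\gamma\le2\Gamma$ or $\gamma\le2v^{10/11}$.

By (18), $T_0\mathbf 1\{W_0>\Gamma\}$ differs from $\sum\Omega\,\varphi(t)$ by at most $C(\Gamma+W_0^{10/11})\mathbf 1\{W_0>\Gamma\}$. We also have

$$\mathbb E[W_0^{10/11}\mathbf 1\{W_0>\Gamma\}]\le\Gamma^{-1/11}\,\mathbb EW_0 .$$

Summing (22) over the scales $2^n\Gamma$, the blocks and the sets $\mathcal C$ completes the proof. ∎

## Appendix E. Proof of Lemma 6

*Step 1: undamped solutions receive no net energy.* Consider a stationary solution of an undamped recursion, with $\mathbb EW_0<\infty$. Stationarity of $y_i$ gives $\mathbb E\alpha_0=0$. The polytope therefore contains the origin, and $h\ge0$. Define

$$E_i=h(x_i)+\tfrac12\|y_i\|^2+\tfrac12\langle\alpha_i,d_{i+1}\rangle .$$

Then $\|y_i\|^2\le4E_i+C$. Using $d_i+d_{i+1}=y_{i-1}+y_i-\theta(f_{i-1}+f_i)$ and (9), we obtain

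$$E_i-E_{i-1}=q_i-\langle s_i,y_{i-1}\rangle.\tag{23}$$

The energy $E_i$ need not be integrable, so we use the following fact.

**Averaging principle.** *Let $A_i$ be stationary and integrable. Let $N_n$ be a sum of $n$ martingale differences, the $i$-th of which is bounded by $C(1+\|y_{i-1}\|)$. If the positive part of $n^{-1}(\sum_{i=1}^nA_i+N_n)$ tends to zero in probability, then $\mathbb EA_0\le0$.*

To prove it, let $D=\{E_0\le K\}$. By (23), $\mathbb E[E_i\mathbf 1_D]\le K+i\,\mathbb E|q_0|$. Hence $\mathbf 1_DN_n/n$ is bounded in $L^2$ and has mean zero. The averages of $A_i$ converge in $L^1$ to some $\bar A$, by the ergodic theorem. Uniform integrability gives $\mathbb E[\bar A\mathbf 1_D]\le0$, and we let $K\to\infty$.

Since $(E_n-E_0)/n\to0$ in probability, the principle applies to (23) with either sign. We conclude that

$$\mathbb Eq_0=0.\tag{24}$$

*Step 2: passage to the limit.* Take stationary solutions with $\beta\to1$ along which $\mathcal H$ converges. Record $\alpha_i$, $s_i$, $T_i$, $W_i$ and all gaps $\langle a_{jk}-a_{jl},x_i\rangle$, regarding the gaps as elements of $[-\infty,\infty]$. These sequences are tight. By passing to a subsequence and using Skorokhod's representation, we may assume that they converge almost surely.

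The limit is stationary, and $s_i$ remains independent of the past. Write $\mathbb E_*$ for its expectation. Fatou's lemma gives $\mathbb E_*W_0<\infty$, so $\Gamma\,\mathbb P_*(W_0\ge\Gamma)\to0$. In Lemma 5, let first $\beta\to1$ and then $\Gamma\to\infty$ through continuity points of the law of $W_0$. This shows that $\mathbb ET_0\to\mathbb E_*T_0$. The other terms of $q_0$ are bounded, so Lemma 4 gives

$$\lim\mathcal H=\mathbb E_*q_0 .\tag{25}$$

*Step 3: the random face.* By Poincaré recurrence, every vertex visited by the limit sequence $\alpha_i$ is visited infinitely often in both directions of time. Let $F$ be the smallest face that contains these vertices. It is shift-invariant and is determined by the past at any time. The space $\mathcal N_F$ is spanned by the differences $a_{jk}-a_{jl}$ between visited pieces of the same block.

For two such pieces, choose times $i_1<i_2<i_3$ at which $k$, $l$ and $k$ are used, respectively. The approximating sequences eventually use the same pieces at these times. Their gap then has the signs $+,-,+$, so both the gap and its first difference change sign on $[i_1,i_3]$. By (17), the gap stays bounded at every fixed time as $\beta\to1$.

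It follows that $P_Fx_i$ and $P_Fy_i$ have finite limits. Conditionally on $F$, these limits, together with $P_F\alpha_i$ and $P_Fs_i$, form a stationary solution of the undamped recursion on $\mathcal N_F$.

Since $h(x_i)=\langle\alpha_i,x_i\rangle$, definition (9) can be rewritten as

$$T_i=-\tfrac12\langle\alpha_i-\alpha_{i-1},x_i+x_{i-1}\rangle .$$

As $\alpha_i-\alpha_{i-1}\in\mathcal N_F$, the projected solution has the same $T_i$ and $W_i$. In particular, $F$ is trapping.

Let $q_i'$ be the quantity (9) for the projected solution, and put $s_i^\perp=(P-P_F)s_i$. Since $\alpha_i=a_F+P_F\alpha_i$,

$$q_i-q_i'=\tfrac12\langle s_i^\perp,a_F+s_i^\perp\rangle-\tfrac\theta2\langle a_F,2a_F+s_{i-1}+s_i\rangle .$$

Given $F$, the right side has mean $\frac12\sigma_F^2-\theta\|a_F\|^2$, and $q_i'$ has mean zero by (24). Thus (25) becomes (10), with $\pi$ the law of $F$. Finally, $\mathbb E_*a_F=\mathbb E_*\alpha_0-\mathbb E_*P_F\alpha_0=0$. ∎

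## Appendix F. Proof of Theorem 7

*Standard method.* In (8), $\alpha_0$ is a random vertex with mean zero, which gives (11). All vertices are nonzero, so $\Lambda>0$.

*Heavy-ball method.* We show that only vertices are trapping when $\theta=0$. Suppose that $F$ is trapping and $\mathcal N_F\ne\{0\}$. The state $(x_i,y_{i-1})=(x_i,x_i-x_{i-1})$ has a stationary density $\varrho$. One step applies the map

$$\Phi(x,y)=(x+y-\nabla h(x),\ y-\nabla h(x))$$

and then subtracts $(s,s)$, where $s$ is the noise. The map $\Phi$ is a composition of two shears, so it is a bijection that preserves Lebesgue measure. With $\widetilde\varrho=\varrho\circ\Phi^{-1}$, stationarity reads

$$\varrho(z)=\mathbb E\,\widetilde\varrho(z+(s,s))\qquad\text{for almost every }z .$$

The function $G(u)=u/(1+u)$ is strictly concave. Jensen's inequality gives

$$\int G(\varrho)\ge\int G(\widetilde\varrho)=\int G(\varrho),$$

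and these integrals are finite. Equality forces $\widetilde\varrho(z+(s,s))$ to be almost surely constant in $s$, for almost every $z$. Then $\widetilde\varrho$ is invariant under a nonzero translation, which is impossible for a probability density.

For a vertex, $\sigma_F^2=\sigma_N^2$. Lemmas 2 and 6 now give (12).

*Nesterov's method.* The bounds (13) follow from Lemmas 2, 4 and 6. The face $F=\mathcal P$ has $a_F=0$ and $\sigma_F^2=0$, so $\Theta\ge0$.

A vertex has $a_F\ne0$. Every other face has $\sigma_F^2<\sigma_N^2$, because the noise has a density on $\mathcal N$. Hence $\Theta<\frac12\sigma_N^2$.

Every proper face lies in a supporting hyperplane, so $\|a_F\|\ge r$. If $\sigma_N^2\le2r^2$, it follows that $\Theta=0$, which proves (a).

*Part (b).* If the blocks are orthogonal, $\mathcal P$ is an orthogonal product of simplices. The condition $\mathbb E\alpha_0=0$ determines the law of each factor of $\alpha_0$. Thus $\mathbb E\|\alpha_0\|^2=\Lambda$ for every $\beta$, and (11) is an equality. For $\theta=0$, relations (8) and (16) give

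$$\mathcal L_{\rm std}-\mathcal L_{\rm hb}(\beta)=\beta X,\qquad X=\mathbb E\langle\alpha_0,d_0\rangle=\mathbb E[h(x_{-1})-\langle\alpha_0,x_{-1}\rangle].$$

The last integrand is nonnegative, and it is almost surely positive when $\alpha_0\ne\alpha_{-1}$. This event has positive probability, since (16) gives $\mathbb EW_0=\epsilon X+X_0>0$. Hence $X>0$. ∎

## Appendix G. Proof of Theorem 3

Here $\mathcal P=\prod_{j\in\mathcal Z}[b_j-\lambda,b_j+\lambda]$. Both endpoints $a=b_j\pm\lambda$ satisfy

$$a^2=\ell_j^2+2b_ja.\tag{26}$$

Hence $\Lambda=\sum_{j\in\mathcal Z}\ell_j^2$, and the first two formulas follow from Theorem 7.

Now let $\theta=1$. Each coordinate of a stationary solution of (7) is a scalar stationary solution, and $\mathcal H$ is the sum of the scalar values. We treat one coordinate and drop the index $j$. Put $\kappa=\frac12\sigma^2-\ell^2$.

By Lemma 6 and (26), every limit point of $\mathcal H$ equals $(1-\pi_{\mathcal P})\kappa$, where $\pi_{\mathcal P}$ is the weight of the whole interval. If $\kappa\le0$, the limit is zero by Lemma 4. It remains to show that the interval is not trapping when $\kappa>0$.

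Suppose, to the contrary, that an undamped stationary solution with $\mathbb EW_0<\infty$ exists. Call $i$ a *switching step* if $\alpha_i\ne\alpha_{i-1}$. Such steps occur infinitely often in both directions of time, because the time averages of $\alpha_i$ tend to zero.

*Step 1: a corrected energy.* Put $\widetilde E_i=E_i-2by_i-\frac12\alpha_is_i$. From (23), (26) and $\alpha_i=y_{i-1}-y_i-s_i$, we obtain

$$\widetilde E_i-\widetilde E_{i-1}=\kappa-T_i+R_i+\Delta_i .\tag{27}$$

Here $R_i$ is bounded and vanishes except at switching steps, and

$$\Delta_i=\tfrac12(s_i^2-\sigma^2)+(2b-\tfrac12\alpha_i-y_{i-1})s_i$$

is a martingale difference.

Fix a large $K$. Let $\eta_i=1$ if $\widetilde E>K$ at the last switching step strictly before $i$, and $\eta_i=0$ otherwise. This sequence is stationary and predictable. Over any completed maximal run of ones, the total change in $\widetilde E$ is negative. Therefore

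$$\sum_{i=1}^n\eta_i(\widetilde E_i-\widetilde E_{i-1})\le K+|\widetilde E_0|+|\widetilde E_n| .$$

The averaging principle of Appendix E gives $\mathbb E[\eta_0(\kappa-T_0+R_0)]\le0$.

Let $H_K$ be the event that $0$ is a switching step with $\widetilde E_0>K$, and let $\tau\ge1$ be the next switching step. Decompose according to the last switching step and use stationarity. This gives $\mathbb E[\tau\mathbf 1_{H_K}]=\mathbb E\eta_0\le1$ and

$$\mathbb E[\mathbf 1_{H_K}(\kappa\tau-T_\tau+R_\tau)]\le0.\tag{28}$$

*Step 2: the next switch is nearly unbiased.* Successive switches have opposite directions, so (17) gives $W_0+W_\tau\le C\tau$ on $H_K$. At a switching step, $\widetilde E_0\le C(1+W_0^2)$. Hence $\tau\ge c\sqrt K$ on $H_K$ for large $K$, with a constant $c>0$.

Let $t\in(\tau-1,\tau)$ be the time of the next switch. In one dimension, $\gamma=\dot Z=W_\tau$ at this time, and the cutoff $\zeta$ plays no role at large scales. Thus

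$$T_\tau=\sum_{\Gamma=2\Gamma_0,\,4\Gamma_0,\dots}\Omega_\Gamma(t)\varphi(t)+O(1).$$

Fix a scale $\Gamma$ and its window length $m$. Since $W_\tau\le C\tau$, the weight $\Omega_\Gamma(t)$ vanishes if $t<m$, provided $\Gamma_0$ is large. Let $S_n$ and $B_n$ be the sum and the event of the window estimate, started at time $nm$, for crossings in the direction of the next switch. On $B_n$ the window contains exactly one switch. Therefore

$$\Omega_\Gamma(t)\varphi(t)=\sum_{n\ge0}\mathbf 1\{t>nm\}S_n,$$

$$\sum_{n\ge0}\mathbf 1\{t>nm\}\mathbf 1_{B_n}\le3\cdot\mathbf 1\{\Gamma/4\le W_\tau\le4\Gamma\}.$$

The event $\{t>nm\}$ belongs to $\mathcal F_{nm}$. Applying (19) and summing over $n$ and $\Gamma$ yields

$$|\mathbb E[\mathbf 1_{H_K}T_\tau]|\le C\,\mathbb E[\mathbf 1_{H_K}(1+W_\tau^{0.95})]\le C\,\mathbb E[\mathbf 1_{H_K}\tau^{0.95}].$$

By (28), $\mathbb E[\mathbf 1_{H_K}(\kappa\tau-C\tau^{0.95})]\le0$. Since $\tau\ge c\sqrt K$ on $H_K$, this forces $\mathbb P(H_K)=0$ for large $K$.

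*Step 3: fast switches do occur.* A centered random variable supported on $[-(\lambda+b),\lambda-b]$ has variance at most $\ell^2$. Since $\sigma^2>2\ell^2$, we may assume by symmetry that $\mathbb P(s_i<-(\lambda+b)-\delta)>0$ for some $\delta>0$.

For such noise values, $y_i-y_{i-1}>\delta$ whatever the value of $\alpha_i$. A long run of them carries $x_i$ arbitrarily high. Suppose that the noise is then nonnegative until the next switch. During this period, $y_i$ decreases by at least $\lambda+b$ per step, so the switch occurs after finitely many steps. By (17), the descent from a great height takes many steps, and so it ends at an arbitrarily large speed.

This finite sequence of events has positive probability. Hence $\mathbb P(H_K)>0$ for every $K$, contradicting Step 2. The interval is not trapping, so $\pi_{\mathcal P}=0$ and $\mathcal H\to\kappa$. Summing over $j\in\mathcal Z$ and applying Lemma 2 gives the third formula. ∎
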